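# How the Convergence Rate of Hit-and-Run Depends on the Direction Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bélisle, Romeijn and Smith characterized the convergence of the $(\nu,\pi)$-Hit-and-Run algorithm when the target $\pi$ has a bounded, positive, almost everywhere continuous density on a bounded open subset of $\mathbf R^d$. Their criterion involves the direction distribution $\nu$ only through its support. For the same targets and every $d\ge2$, we determine how much of this remains true for rates of convergence. Opposite directions are identified throughout.

As a function of $\nu$, the spectral gap is concave, weakly upper semicontinuous, and Lipschitz in total variation. Our first main result is a converse, valid for full dimensional distributions $\nu$ that avoid a fixed, arbitrarily small, open set of directions. Given a nonnegative function $\Phi$ with these three properties, we construct smooth bounded densities on a convex region whose spectral gap is comparable to $\epsilon\Phi(\nu)$, for any small $\epsilon$. The comparison constants depend on $\nu$ only through its second moments. For atomless $\nu$ the gap divided by $\epsilon$ tends to $\Phi(\nu)$ as $\epsilon\to0$. For one such density, a distribution $\nu$ of the above kind gives geometric convergence exactly when it has an absolutely continuous part. The avoided set cannot be taken empty.

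Our second main result says when a full dimensional $\nu$ can be replaced by a full dimensional $\nu'$, whatever the target. Uniform warm start convergence over bounded families of targets is preserved if and only if $\mathrm{Supp}(\nu)\subset\mathrm{Supp}(\nu')$. Geometric ergodicity is preserved if and only if $\nu\ll\nu'$ or $\nu'$ has full support. The spectral gap loses at most a constant factor if and only if $\nu$ is bounded by a multiple of $\nu'$.

*Key words and phrases.* Hit-and-Run algorithms, direction distribution, spectral gap, geometric ergodicity, Gibbs sampler.

## 1. Introduction

Fix $d\ge2$. By a *target* we mean a probability measure $\pi$ on a bounded open set $S\subset\mathbf R^d$ whose density is bounded, almost everywhere continuous and positive on $S$. Write $D$ for the open unit ball and $\mathcal P$ for the set of probability measures on $\partial D$ that are invariant under $\theta\mapsto-\theta$. For $\nu\in\mathcal P$, the $(\nu,\pi)$-Hit-and-Run chain $(X_n;n\ge0)$ repeats two steps.

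Step 1. Draw $\theta$ from $\nu$.

Step 2. Draw $X_{n+1}$ from $\pi$ conditioned on the line $X_n+\mathbf R\theta$.

Symmetry of $\nu$ is no restriction, since $\theta$ and $-\theta$ give the same line. We call $\nu$ *full dimensional* if
$$\lambda(\nu)=\min_{|e|=1}\int(e\cdot\theta)^2\,\nu(d\theta)>0 .$$

Bélisle, Romeijn and Smith [1990, Theorems 3 and 5] proved that the chain converges to $\pi$ in total variation from every start exactly when $\nu$ is full dimensional and the components of $S$ communicate. Because $S$ is open, both conditions depend on $\nu$ only through its support. Their theorem gives no rate.

Smith [1984] had obtained a geometric rate for uniform directions and uniform targets, and Kaufman and Smith [1998] chose $\nu$ to optimize a bound of that type. Bélisle, Boneh and Caron [1998] continued the study of general $\nu$. For coordinate directions, that is, for the random scan Gibbs sampler, Bélisle [1998] and Roberts and Rosenthal [1998] found regions on which geometric convergence fails. Explicit rates are known for special targets. See Kook and Vempala [2026] for convex bodies, and Bou-Rabee, Eberle and Oberdörster [2024] for Gaussian targets.

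The earlier results closest to ours are the solidarity theorems for the Gibbs sampler. Geometric ergodicity for one choice of positive selection probabilities implies it for all of them (Jones, Roberts and Rosenthal [2014]). A spectral gap also passes between random and deterministic scans (Chlebicka, Łatuszyński and Miasojedow [2023]). Together with the convergence criterion, these results suggest that the support of $\nu$ might decide geometric ergodicity too.

We show that it does not, and we find what it does decide:

a) Outside a small set of directions, the dependence of the spectral gap on $\nu$ can be prescribed almost arbitrarily, subject to three elementary constraints.

b) Solidarity for geometric ergodicity extends exactly as far as absolute continuity, except that distributions of full support are always geometrically ergodic.

c) The support decides whether warm start convergence is uniform over a bounded family of targets.

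Section 2 collects properties of the Dirichlet form. Section 3 contains the construction. For a function $\Phi$ obeying the three constraints and a nonempty open set $O$ of directions, it produces targets $\pi_\epsilon$ whose spectral gaps satisfy
$$c\,\lambda(\nu)^2\,\epsilon\Phi(\nu)\le\gamma(\nu,\pi_\epsilon)\le\epsilon\Phi(\nu)+\nu(O)\qquad\forall\nu\in\mathcal P .$$
Section 4 combines this with a compactness argument to prove the comparison theorem. Section 5 discusses consequences and limitations.

## 2. Dirichlet forms and spectral gaps

In this section $f$ is a bounded nonnegative measurable function with bounded support, not necessarily normalized. Test functions $g$ are bounded and measurable. We write $f[\ell]$ for the integral of $f$ along a line $\ell$. The lines parallel to $\theta$ are identified with the points of $\theta^\perp$, and $d\ell$ is Lebesgue measure there. The letter $K$ denotes constants that may change from line to line.

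DEFINITION 1. *Let*
$$\mathcal E^f_\theta(g)=\int_{\theta^\perp}\min_{c\in\mathbf R}\Big(\int_\ell(g-c)^2f\Big)d\ell,\qquad \mathcal E^f_\nu(g)=\int\mathcal E_\theta^f(g)\,\nu(d\theta),\qquad V^f(g)=\min_{a\in\mathbf R}\int(g-a)^2f .$$
*If the density of $\pi$ is proportional to $f$, the* spectral gap *is*
$$\gamma(\nu,\pi)=\inf\{\mathcal E^f_\nu(g)/V^f(g):V^f(g)>0\}.$$

The minimizing $c$ is the $f$-average of $g$ on $\ell$, which we denote by $P_\theta g$. Each $P_\theta$ is an orthogonal projection in $L^2(\pi)$, and the transition operator is $P=\int P_\theta\,\nu(d\theta)$. Hence $0\le P\le I$ (compare Rudolf and Ullrich [2013]), and $\gamma$ is the usual spectral gap of $P$.

The chain is *geometrically ergodic* if, for some $\rho<1$, its total variation distance to $\pi$ is $O(\rho^n)$ from $\pi$-almost every start. By reversibility this is equivalent to $\gamma(\nu,\pi)>0$ (Roberts and Rosenthal [1997], Roberts and Tweedie [2001]).

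A minimum of a sum is at least the sum of the minima. Therefore
$$\sum_jf_j\le f\quad\Longrightarrow\quad\sum_j\mathcal E_\theta^{f_j}(g)\le\mathcal E_\theta^f(g),\tag{1}$$
and likewise for integrals in place of sums. We give $\mathcal P$ the weak topology and put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

DEFINITION 2. *A* profile *is a concave, upper semicontinuous function $\Phi:\mathcal P\to[0,1]$ with $|\Phi(\mu)-\Phi(\nu)|\le\|\mu-\nu\|$ for all $\mu,\nu$.*

PROPOSITION 1. *For every target $\pi$, the function $\gamma(\cdot,\pi)$ is a profile.*

PROOF: The quantity $\mathcal E^f_\theta(g)$ is the infimum, over bounded continuous $h$, of
$$\int\big(g(x)-h(x-(x\cdot\theta)\theta)\big)^2f(x)\,dx .$$
So $\theta\mapsto\mathcal E_\theta^f(g)/V^f(g)$ is upper semicontinuous, with values in $[0,1]$. Its integral against $\nu$ is a profile, and an infimum of profiles is a profile. ∎

PROPOSITION 2. *For every profile $\Phi$ there are continuous even functions $\psi_m:\partial D\to[0,2]$, $m\ge1$, each occurring infinitely often in the sequence, such that*
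$$\Phi(\nu)=\inf_m\int\psi_m\,d\nu\qquad\forall\nu\in\mathcal P .$$

PROOF: Let $\Psi$ be the set of continuous even functions from $\partial D$ to $[0,1]$. By the Lipschitz condition,
$$\Phi(\nu)=\max_{\mu\in\mathcal P}\big(\Phi(\mu)-\|\mu-\nu\|\big)=\max_{\mu\in\mathcal P}\inf_{\psi\in\Psi}\Big(\Phi(\mu)+\int\psi\,d(\nu-\mu)\Big).$$
The last bracket is concave and upper semicontinuous in $\mu$ on a compact convex set. It is affine and continuous in $\psi$. The minimax theorem of Sion [1958] gives
$$\Phi(\nu)=\inf_{\psi\in\Psi}\int(\psi+k_\psi)\,d\nu,\qquad k_\psi=\max_\mu\Big(\Phi(\mu)-\int\psi\,d\mu\Big)\le1 .$$
Taking $\mu$ concentrated on $\pm\theta$ shows that $\psi(\theta)+k_\psi\ge0$. Choose a countable uniformly dense set of the functions $\psi+k_\psi$, and list each member infinitely often. ∎

PROPOSITION 3. *Suppose that $0\le u\le f$, that $0\le w\le f$, and that $u[\ell]\le w[\ell]$ for all lines parallel to $\theta$. Then for every $a\in\mathbf R$,*
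$$\int(g-a)^2u\le6\,\mathcal E^f_\theta(g)+4\int(g-a)^2w .$$

PROOF: On each line, with $c=P_\theta g$,
$$\int_\ell(g-a)^2u\le2\int_\ell(g-c)^2u+2(c-a)^2w[\ell]\le6\int_\ell(g-c)^2f+4\int_\ell(g-a)^2w .$$
Integrate over $\ell$. ∎

We shall use two fixed densities. The first is a $C^\infty$, radial, radially nonincreasing function $U$ that equals $1/2$ on $B(0,1/2)$, is positive on $D$, and vanishes outside $D$. For the second, write $x=(x_1,x')$, let $0<\kappa\le1$, and put
$$S_\kappa=\{x:|x'|<\kappa x_1,\ x_1<1\},\qquad b(x)=x_1\,1_{S_\kappa}(x).$$

PROPOSITION 4. *Let $f$ be (a) the indicator of a bounded convex open set $\Omega$, or (b) $U$, or (c) $b$. There is a constant $K$ such that*
$$V^f(g)\le K\lambda(\nu)^{-1}\mathcal E^f_\nu(g)$$
*for all $g$ and all full dimensional $\nu$. The same $K$ serves for all translates, dilates and positive multiples of $f$.*

PROOF: The last assertion holds because both sides scale by the same factor.

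(a) We use duality with the divergence equation, a method which to our knowledge was brought to Hit-and-Run by Kook and Vempala [2026]. Assume $\int_\Omega g=0$. By the theorem of Bogovskiĭ [1979], there is $v\in H_0^1(\Omega;\mathbf R^d)$ with $\operatorname{div}v=g$ and $\|\nabla v\|_2\le K\|g\|_2$. Put
$$\Sigma=\int\theta\theta^T\nu(d\theta),\qquad h_\theta=\partial_\theta(\theta^T\Sigma^{-1}v),$$
where $\partial_\theta$ is the derivative in $x$ along $\theta$. Then $\int h_\theta\,\nu(d\theta)=\operatorname{div}v=g$. Also $h_\theta$ has integral zero on almost every line parallel to $\theta$, so it is orthogonal to $P_\theta g$. Hence
$$\|g\|_2^2=\int\langle g-P_\theta g,h_\theta\rangle\,\nu(d\theta)\le\mathcal E_\nu^f(g)^{1/2}\Big(\int|\Sigma^{-1}\theta|^2\nu(d\theta)\Big)^{1/2}\|\nabla v\|_2 .$$
The last integral equals $\operatorname{tr}\Sigma^{-1}\le d/\lambda(\nu)$, which proves (a).

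(b) For $0<s<1/2$ the set $\Omega_s=\{U>s\}$ is a ball with radius in $[1/2,1]$. If $a$ is the mean of $g$ on $B(0,1/2)$, then $\int_{\Omega_s}(g-a)^2\le(1+2^d)V^{1_{\Omega_s}}(g)$. Apply (a), integrate over $s$, and use (1).

(c) For $j\ge0$ let $\Omega_j=S_\kappa\cap\{2^{-j-2}<x_1<2^{-j}\}=2^{-j}\Omega_0$ and $f_j=2^{-j}1_{\Omega_j}$. Then $b\le\sum_jf_j\le8b$. Let $a_j$ be the mean of $g$ on $\Omega_j$, and put
$$v_j=\int(g-a_j)^2f_j,\qquad m_j=\int f_j=m_0q^j,\qquad q=2^{-d-1}.$$
By (a) and (1), $\sum_jv_j\le K\lambda(\nu)^{-1}\mathcal E^b_\nu(g)$. The sets $\Omega_j$ and $\Omega_{j+1}$ overlap in a fixed proportion of each, so $m_j(a_{j+1}-a_j)^2\le K(v_j+v_{j+1})$. Moreover
$$\sqrt{m_j}\,|a_j-a_0|\le\sum_{i<j}q^{(j-i)/2}\sqrt{m_i}\,|a_{i+1}-a_i| .$$
Young's convolution inequality gives $\sum_jm_j(a_j-a_0)^2\le K\sum_jv_j$. Thus $\int(g-a_0)^2b\le K\sum_jv_j$. ∎

The next proposition explains why our construction must set some directions aside.

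PROPOSITION 5. *If $\mathrm{Supp}(\nu)=\partial D$, then $\gamma(\nu,\pi)>0$ for every target $\pi$.*

PROOF: Let $f\le M$ be the density. It has a point of continuity $x_0\in S$, so $f\ge c>0$ on some ball $B=B(x_0,2r)$. Let $a$ be the mean of $g$ on $B$. By Proposition 4(a) and (1), $\int_B(g-a)^2\le K\mathcal E_\nu^f(g)$. In this proof $K$ may depend on $\nu$ and $\pi$.

Cover $S$ by finitely many balls $B_j=B(z_j,r/2)$. Let $G_j$ be the set of $\theta$ for which $z_j+\mathbf R\theta$ meets $B(x_0,r/2)$. It is open and nonempty, so $\nu(G_j)>0$. A line that has direction in $G_j$ and meets $B_j$ meets $B$ in length at least $2r$. For $\theta\in G_j$, Proposition 3 therefore applies with $u=(c/M)f1_{B_j}$ and $w=c1_B$. Averaging over $G_j$ gives $\int_{B_j}(g-a)^2f\le K\mathcal E^f_\nu(g)$. Sum over $j$. ∎

## 3. Targets with a prescribed spectral gap

Our targets have three kinds of parts. A *trap* is a small high peak. Around it lies a *screen*, whose mass along each line through the trap is a prescribed function of the direction. This fixes the rate of escape from the trap. A faint *background* joins all the parts together.

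The difficulty is that the screen is much heavier than the background along some lines, so it could become a trap itself. We prevent this by cutting the screen into thin radial needles and placing each needle at a different scale. The screen is then nearly transparent except in the radial direction. The device is similar in spirit to the sets with prescribed projections of Falconer [1986].

PROPOSITION 6. *Let $\varphi:\partial D\to[0,1]$ be continuous and even, and let $0<\delta\le1$. There is a $C^\infty$ function $W\ge0$ with compact support in $D\setminus\{0\}$ that has the following properties.*

*(a) For all sufficiently small $r>0$, every line $\ell$ with direction $\theta$ that meets $B(0,r)$ satisfies*
$$\varphi(\theta)\le W[\ell]\le\varphi(\theta)+\delta .$$

*(b) Every line $\ell$, with direction $\theta$, satisfies*
$$\int_\ell W(x)\sin^2\angle(x,\theta)\le\delta .$$

PROOF: Choose $0<s\le\delta/8$ so that $\varphi$ varies by at most $\delta/4$ on sets of geodesic diameter at most $s$. Take a smooth partition of unity $\chi_1,\dots,\chi_N$ on $\partial D$ whose supports have diameter at most $s$, and pick $\theta_i$ in the support of $\chi_i$. Let $\beta$ be smooth and supported in $(1,2)$, with $0\le\beta\le2$ and $\int\beta=1$. Define
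$$W(x)=\sum_{i=1}^N\frac{\varphi(\theta_i)+\delta/2}{2}\;\chi_i\Big(\frac x{|x|}\Big)\,2^i\beta(2^i|x|).$$
The integral of $W$ along $\mathbf R\theta$ is within $\delta/4$ of $\varphi(\theta)+\delta/2$. Part (a) follows by uniform continuity of $W$.

For (b), let $p$ be the distance from $\ell$ to the origin. We may assume $p>0$, since otherwise the integrand vanishes. Parametrize $\ell$ by $\alpha=\angle(x,\theta)$. Its length element is $p\,d\alpha/\sin^2\alpha$, so the integral in (b) equals $p\int W\,d\alpha$.

The point $x/|x|$ runs at unit speed along half a great circle. Hence the $i$th term of $W$ is nonzero on a set of $\alpha$ of measure at most $s$. That term is at most $2^{i+1}$, and it vanishes on all of $\ell$ unless $2^i<2/p$. Thus
$$p\int W\,d\alpha\le ps\sum_{i:\,2^i<2/p}2^{i+1}\le8s\le\delta.\qquad∎$$

Now let $O$ be a nonempty symmetric open subset of $\partial D$. Rotate the coordinates and choose $\kappa\in(0,1]$ so that
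$$\{\theta\in\partial D:|\theta'|<2\kappa|\theta_1|\}\subset O .$$
The region will be $S_\kappa$, and the background will be $b$.

Take a finite or infinite sequence of continuous even functions $\varphi_m:\partial D\to[0,1]$ and numbers $h_m\ge1$. Put $\delta_m=\kappa2^{-m-2}/h_m$. Let $W_m$ and $r_m<1$ be given by Proposition 6 for $(\varphi_m,\delta_m)$. Then choose positive numbers $t_1\le1/2$ and $t_{m+1}\le t_m/4$, and set
$$z_m=(t_m,0,\dots,0),\qquad R_m=\kappa t_m/4,\qquad H_m=h_mt_m^2 .$$
The $m$th trap and screen are
$$u_m(x)=\frac{H_m}{r_mR_m}\,U\Big(\frac{x-z_m}{r_mR_m}\Big),\qquad w_m(x)=\frac{H_m}{R_m}\,W_m\Big(\frac{x-z_m}{R_m}\Big).$$
They vanish outside $A_m=B(z_m,r_mR_m)$ and $B_m=B(z_m,R_m)$ respectively. The balls $B_m$ are disjoint and accumulate only at the vertex of the cone. So
$$f=b+\sum_m(u_m+w_m)\tag{2}$$
is positive and $C^\infty$ on $S_\kappa$. Since $H_m/R_m=4h_mt_m/\kappa$, and $t_m$ is chosen after $W_m$ and $r_m$, we can make $f$ bounded by taking the $t_m$ small enough.

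Let $\sigma_m$ be the $(d-1)$-dimensional volume of the projection of $A_m$ on a hyperplane. Then
$$u_m[\ell]\le H_m\quad\text{for every line }\ell,\qquad\int u_m=\tau H_m\sigma_m,\tag{3}$$
where $\tau\in(0,1]$ depends only on $U$.

PROPOSITION 7. *Let $\ell$ be a line with direction $\theta$ that meets $B_m$. Then $b[\ell]\ge2^mH_m\delta_m$. If $\theta\notin O$, then $b[\ell]\le48H_m/h_m$ and $\ell$ meets no other $B_k$.*

PROOF: The ball $B(z_m,2R_m)$ lies in $S_\kappa$, and $b\ge t_m/2$ on it. The line meets this ball in length at least $2R_m$. Hence $b[\ell]\ge\kappa t_m^2/4=2^mH_m\delta_m$.

Suppose $\theta\notin O$. Then $|\theta'|\ge2\kappa|\theta_1|$, and so $|\theta'|\ge2\kappa/\sqrt5$. If $x\in B_m$ and $x+s\theta\in S_\kappa$, then
$$|s||\theta'|/2\le|s|\big(|\theta'|-\kappa|\theta_1|\big)<|x'|+\kappa x_1<3\kappa t_m/2 .$$
Thus $|s|<4t_m$, and $b[\ell]\le8t_m\cdot6t_m=48H_m/h_m$.

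Finally, a line that meets $B_j$ and $B_k$ with $j<k$ has
$$\frac{|\theta'|}{|\theta_1|}\le\frac{\kappa(t_j+t_k)}{3t_j-5t_k}<\kappa,$$
so its direction is in $O$. ∎

PROPOSITION 8. *Suppose that the function (2) is bounded, and let $\pi$ be the corresponding target. There is $c>0$, depending only on $d$ and $\kappa$, such that for all $\nu\in\mathcal P$ and all $m$,*
$$c\,\lambda(\nu)^2\inf_k\int\varphi_k\,d\nu\ \le\ \gamma(\nu,\pi)\ \le\ \frac{\int\varphi_m\,d\nu+49/h_m}{\tau\,(1-\pi(A_m))}+\nu(O).$$
*If there is only one trap and $t_1=1/2$, the term $\nu(O)$ may be omitted.*

PROOF: For the upper bound take $g=1_{A_m}$. By (3), $V^f(g)\ge\tau H_m\sigma_m(1-\pi(A_m))$. In Definition 1, use the constant $1$ on lines that meet $A_m$ and the constant $0$ on the others. For $\theta\notin O$, Propositions 6(a) and 7 give
$$\mathcal E_\theta^f(g)\le\sigma_mH_m\big(\varphi_m(\theta)+\delta_m+48/h_m\big),\tag{4}$$
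and $\delta_m\le1/h_m$. For $\theta\in O$ use $\mathcal E^f_\theta(g)\le V^f(g)$. This proves the upper bound. If there is one trap and $t_1=1/2$, then (4) holds for every $\theta$, because $b[\ell]\le2\le48t_1^2$ for every line.

For the lower bound, assume $\lambda=\lambda(\nu)>0$, and note that $\lambda\le1$. Fix $g$, write $\mathcal E=\mathcal E^f_\nu(g)$, and let $a$ be the $b$-average of $g$. Put
$$J_0=\int(g-a)^2b,\qquad J_1=\sum_m\int(g-a)^2w_m,\qquad J_2=\sum_m\int(g-a)^2u_m .$$
By Proposition 4(c) and (1), $J_0\le K\mathcal E/\lambda$.

We pass next from the background to the screens. For fixed $\theta$ let
$$w^\theta(x)=\sum_mw_m(x)\sin^2\angle(x-z_m,\theta).$$
On a line parallel to $\theta$, Propositions 6(b) and 7 give
$$w^\theta[\ell]\le\sum_{m:\,\ell\cap B_m\ne\emptyset}H_m\delta_m\le b[\ell].$$
By Proposition 3, $\int(g-a)^2w^\theta\le6\mathcal E^f_\theta(g)+4J_0$. For $y\ne0$ and a unit vector $e\perp y$ we have $\sin^2\angle(y,\theta)\ge(e\cdot\theta)^2$. Integration against $\nu$ therefore gives $\lambda J_1\le6\mathcal E+4J_0$. Hence
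$$J_0+J_1\le K\lambda^{-2}\mathcal E .\tag{5}$$

Finally we pass from the screens to the traps. By (3) and Proposition 6(a), on each line parallel to $\theta$,
$$\sum_m\varphi_m(\theta)u_m[\ell]\le\sum_mw_m[\ell].$$
Apply Proposition 3 again and integrate against $\nu$. The result is
$$\Big(\inf_m\int\varphi_m\,d\nu\Big)J_2\le6\mathcal E+4J_1\le K\lambda^{-2}\mathcal E .$$
Since $V^f(g)\le J_0+J_1+J_2$ and $\varphi_m\le1$, the lower bound follows. ∎

We can now prove our first main result.

THEOREM 1. *Let $O$ be a nonempty symmetric open subset of $\partial D$. There are a bounded convex open set $S$ and a constant $c>0$, depending only on $d$ and $O$, with the following property. For every profile $\Phi$ there are targets $\pi_\epsilon$, $0<\epsilon\le1/2$, with bounded positive $C^\infty$ densities on $S$, such that*

*(a) for every $\nu\in\mathcal P$,*
$$c\,\lambda(\nu)^2\,\epsilon\Phi(\nu)\le\gamma(\nu,\pi_\epsilon)\le\epsilon\Phi(\nu)+\nu(O);$$

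*(b) for every atomless full dimensional $\nu\in\mathcal P$ with $\nu(O)=0$,*
$$\lim_{\epsilon\to0}\gamma(\nu,\pi_\epsilon)/\epsilon=\Phi(\nu).$$

PROOF: Let $S=S_\kappa$, and take $\psi_m$ from Proposition 2. Use (2) with $\varphi_m=\tau\epsilon\psi_m$ and $h_m=m$. Choose $r_m$ so small that $W_m$ vanishes on $B(0,r_m/\epsilon)$. Then choose $t_m$ so small that $u_m+w_m\le1$.

The lower bound in (a) is given by Proposition 8. Since the $A_m$ are disjoint, $\pi_\epsilon(A_m)\to0$. Let $m\to\infty$ in the upper bound of Proposition 8, along the repetitions of a fixed $\psi_k$. We obtain $\gamma(\nu,\pi_\epsilon)\le\epsilon\int\psi_k\,d\nu+\nu(O)$. Taking the infimum over $k$ proves (a).

For (b) only a lower bound is needed, and we may assume $\Phi(\nu)>0$. Keep the notation of the previous proof. Let $a_m$ be the $u_m$-average of $g$. Then $J_2=J_3+J_4$, where
$$J_3=\sum_m\int(g-a_m)^2u_m,\qquad J_4=\sum_m\tau H_m\sigma_m(a_m-a)^2 .$$
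By Proposition 4(b) and (1), $J_3\le K\mathcal E/\lambda$.

Let $L_m^\theta$ be the set of lines parallel to $\theta$ with $u_m[\ell]\ge\sqrt\epsilon\,H_m$. By scaling, its measure is $p(\epsilon)\sigma_m$, where $p(\epsilon)$ does not depend on $m$ or $\theta$. Since $U>0$ on $D$, we have $p(\epsilon)\to1$ as $\epsilon\to0$.

For $\ell\in L_m^\theta$, the number $\varphi_m(\theta)H_m$ is at most $w_m[\ell]$ and at most $2\sqrt\epsilon\,u_m[\ell]$. Let $c_\ell$ be the value of $P_\theta g$ on $\ell$. From $|a_m-a|\le|a_m-c_\ell|+|c_\ell-a|$ we get
$$\begin{aligned}\sqrt{\varphi_m(\theta)H_m}\,|a_m-a|\le{}&\Big(4\sqrt\epsilon\int_\ell\big[(g-a_m)^2+(g-c_\ell)^2\big]u_m\Big)^{1/2}\\&+\Big(\int_\ell(g-c_\ell)^2w_m\Big)^{1/2}+\Big(\int_\ell(g-a)^2w_m\Big)^{1/2}.\end{aligned}\tag{6}$$

If $w_m(x)>0$ and $x+\mathbf R\theta$ meets $A_m$, then $\sin\angle(x-z_m,\theta)\le\epsilon$, by the choice of $r_m$. For fixed $x$, the $\nu$-measure of these $\theta$ is at most
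$$\omega(\epsilon)=\sup_{|e|=1}\nu\{\theta:\sin\angle(e,\theta)\le\epsilon\}.$$
Since $\nu$ is atomless and $\partial D$ is compact, $\omega(\epsilon)\to0$.

Take the $L^2$ norm of (6) over the triples $(\theta,m,\ell)$ with $\ell\in L_m^\theta$. Minkowski's inequality gives
$$\big(p(\epsilon)\,\epsilon\Phi(\nu)J_4\big)^{1/2}\le\big(4\sqrt\epsilon\,(J_3+\mathcal E)\big)^{1/2}+\mathcal E^{1/2}+\big(\omega(\epsilon)J_1\big)^{1/2}.$$
By (5) and the bound on $J_3$, the right side is at most $(1+o(1))\mathcal E^{1/2}$, uniformly in $g$. Therefore
$$V^f(g)\le J_0+J_1+J_3+J_4\le\Big(\frac K{\lambda^2}+\frac{1+o(1)}{\epsilon\Phi(\nu)}\Big)\mathcal E,$$
with $K$ independent of $\epsilon$. This proves (b). ∎

REMARK. Neither correction in (a) can be deleted. Proposition 5, with $\Phi=0$, shows this for the term $\nu(O)$. Linear test functions give $\gamma(\nu,\pi)\le K_\pi\lambda(\nu)$ for every target, so the lower bound must contain a factor that vanishes with $\lambda(\nu)$.

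Call $\nu\in\mathcal P$ *admissible* if it is full dimensional and $\nu(O)=0$. Since $S$ is connected, every admissible $\nu$ gives a chain that converges from every start, by the theorem of Bélisle, Romeijn and Smith.

COROLLARY 1. *Each of the following holds for some target with a bounded positive $C^\infty$ density on $S$.*

*(a) Given $\nu_0\in\mathcal P$: an admissible $\nu$ is geometrically ergodic if and only if $\nu$ and $\nu_0$ are not mutually singular. When $\nu_0$ is uniform, this says that $\nu$ has an absolutely continuous part.*

*(b) Given a symmetric $F_\sigma$ set $E\subset\partial D$: an admissible $\nu$ is geometrically ergodic if and only if $\nu(E)>0$.*

*(c) Given an atomless admissible $\nu_0$ and $\eta>0$: every admissible $\nu$ whose spectral gap is at least that of $\nu_0$ satisfies $\|\nu-\nu_0\|<\eta$.*

PROOF: For (a) and (c) use the profile $\Phi(\nu)=1-\|\nu-\nu_0\|$. In (c), take $\epsilon$ so small that $\gamma(\nu_0,\pi_\epsilon)>(1-\eta)\epsilon$. For (b) write $E=\bigcup_{j\ge1}E_j$ with $E_j$ closed and symmetric, and use $\Phi(\nu)=\sum_j2^{-j}\nu(E_j)$. ∎

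For example, let $d=2$, so that $S$ is a triangle. Run the Gibbs sampler with its axes rotated by $\alpha$ degrees, $1\le\alpha\le89$. By Proposition 1, the angles giving geometric ergodicity always form an $F_\sigma$ set. By part (b), with $O$ the directions at less than one degree from the first axis, every $F_\sigma$ subset of $[1,89]$ occurs. In particular there is a smooth bounded density on a triangle for which this sampler is geometrically ergodic exactly when $\alpha$ is rational.

## 4. The comparison theorem

Corollary 1 shows that distributions with the same support can behave very differently. We now prove that the support still controls the rate in a weaker sense.

DEFINITION 3. *A family $\mathcal F$ of targets is* bounded *if their regions lie in one ball and their densities have a common upper bound. For the stationary $(\nu,\pi)$-chain let*
$$\alpha_n(\nu,\pi)=\sup_{A,B}\big|\mathbf P[X_0\in A,\,X_n\in B]-\pi(A)\pi(B)\big| .$$
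*We say that $\nu$* mixes $\mathcal F$ uniformly *if $\sup_{\pi\in\mathcal F}\alpha_n(\nu,\pi)\to0$.*

Equivalently, convergence in total variation is uniform over $\pi\in\mathcal F$ and over the warm starts $\mu\le2\pi$.

For a function $F$, let $T_\theta F$ be the function $\ell\mapsto F[\ell]$ on $\theta^\perp$. Put
$$I_\theta(F,G)=\int_{\theta^\perp}T_\theta F\;T_\theta G\;d\ell=\int_{\mathbf R}\int_{\mathbf R^d}F(x)G(x+s\theta)\,dx\,ds .$$
For bounded $F$ and $G$ with bounded support, this is continuous in $\theta$. The continuity is not uniform in $F$ and $G$, but the next proposition provides a substitute. Its Fourier step is a discrete form of the velocity averaging argument of Golse, Lions, Perthame and Sentis [1988].

PROPOSITION 9. *Let $F_n,G_n:\mathbf R^d\to[0,M]$ be measurable and vanish outside $B(0,R)$. Then the set*
$$Z=\{\theta\in\partial D:I_\theta(F_n,G_n)\to0\text{ as }n\to\infty\}$$
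*is closed.*

PROOF: Suppose that $\theta_k\in Z$ and $\theta_k\to\theta_0\notin Z$. After passing to subsequences, $I_{\theta_0}(F_n,G_n)$ is bounded away from zero and no two $\theta_k$ are parallel.

We first reduce to directions in general position. Let $L$ be a subspace of least dimension $q$ that contains infinitely many $\theta_k$. Then $q\ge2$ and $\theta_0\in L$. Each proper subspace of $L$ contains only finitely many $\theta_k$. So we may pass to a subsequence in $L$ of which any $q$ terms are linearly independent.

Suppose $q<d$. For $\theta\in L$, $I_\theta(F_n,G_n)$ is the integral over $z\in L^\perp$ of the corresponding quantity for the restrictions $F_n^z,G_n^z$ to $z+L$. These integrands are uniformly bounded and vanish for $|z|>R$. Hence, for some $\eta>0$, the set of $z$ with $I_{\theta_0}(F_n^z,G_n^z)\ge\eta$ has measure at least $\eta$ for every $n$. Also $\sum_{k\ge1}2^{-k}I_{\theta_k}(F_n,G_n)\to0$. By Markov's inequality we can choose $z_n$ in that set with
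$$\sum_{k\ge1}2^{-k}I_{\theta_k}(F_n^{z_n},G_n^{z_n})\to0 .$$
Replace $\mathbf R^d$ by $L$ and the functions by these restrictions. We may thus assume that any $d$ of the $\theta_k$, $k\ge1$, are independent.

Pass to a subsequence along which $F_n\to F$ and $G_n\to G$ weakly in $L^2$, and along which all the limits
$$e_k=\lim_n\|T_{\theta_k}(F_n-F)\|_2^2$$
exist. We claim that $e_k\to0$.

If $v$ vanishes outside $B(0,R)$, then $T_\theta v(y)=\int_{-2R}^{2R}v(y+t\theta+s\theta)\,ds$ for $y\in\theta^\perp$ and $|t|<R$. Square, integrate over $y$ and $t$, and apply Plancherel's theorem. This gives
$$\|T_\theta v\|_2^2\le K\int\frac{|\hat v(\xi)|^2}{1+(\theta\cdot\xi)^2}\,d\xi,$$
where $K$ depends only on $d$ and $R$.

Fix $N$. By general position there is $c_N>0$ such that, for every $\xi$, at most $d-1$ indices $k\le N$ have $|\theta_k\cdot\xi|<c_N|\xi|$. So $\sum_{k\le N}(1+(\theta_k\cdot\xi)^2)^{-1}\le d$ outside some ball. Inside that ball the Fourier transforms of $F_n-F$ tend to zero pointwise and boundedly. Thus $\sum_{k\le N}e_k$ has a bound independent of $N$, which proves the claim.

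Since $\theta_k\in Z$,
$$I_{\theta_k}(F,G)=\lim_nI_{\theta_k}(F,G_n)=\lim_nI_{\theta_k}(F-F_n,G_n)\le K\sqrt{e_k}.$$
By continuity in $\theta$, $I_{\theta_0}(F,G)=0$. Let $Y=\{T_{\theta_0}F=0\}$. Since $F,G\ge0$, the function $T_{\theta_0}G$ vanishes almost everywhere outside $Y$. Weak convergence now gives
$$I_{\theta_0}(F_n,G_n)\le2RM\Big(\int_YT_{\theta_0}F_n+\int_{Y^c}T_{\theta_0}G_n\Big)\to0,$$
a contradiction. ∎

For a target with probability density $f$, put
$$Q_\nu(A)=\mathcal E_\nu^f(1_A)=\mathbf P[X_0\in A,\,X_1\notin A].$$
The following criterion comes from the usual level set argument (compare Lawler and Sokal [1988]).

PROPOSITION 10. *The distribution $\nu$ mixes $\mathcal F$ uniformly if and only if for each $\eta>0$ there is $\delta>0$ such that $Q_\nu(A)\ge\delta$ whenever $\pi\in\mathcal F$ and $\pi(A)\pi(A^c)\ge\eta$.*

PROOF: Necessity follows from
$$nQ_\nu(A)\ge\mathbf P[X_0\in A,\,X_n\notin A]\ge\pi(A)\pi(A^c)-\alpha_n(\nu,\pi).$$
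Conversely, the condition gives $\pi(A)\pi(A^c)\le\eta+Q_\nu(A)/\delta$ for all $A$. So for $0\le g\le1$,
$$\operatorname{Var}_\pi g\le\int_0^1\pi(g>t)\,\pi(g\le t)\,dt\le\eta+\frac{\mathbf E|g(X_0)-g(X_1)|}{2\delta}\le\eta+\frac{\mathcal E^f_\nu(g)^{1/2}}\delta .$$
For $g=P^n1_B$, the spectral theorem gives $\mathcal E^f_\nu(g)\le\max_{0\le s\le1}s^{2n}(1-s)\le1/n$. By the Cauchy–Schwarz inequality, $\alpha_n(\nu,\pi)^2\le\eta+1/(\delta\sqrt n)$. ∎

THEOREM 2. *Let $\nu,\nu'\in\mathcal P$ be full dimensional.*

*(a) Every bounded family of targets that is mixed uniformly by $\nu$ is mixed uniformly by $\nu'$ if and only if $\mathrm{Supp}(\nu)\subset\mathrm{Supp}(\nu')$.*

*(b) Geometric ergodicity of the $(\nu,\pi)$-chain implies that of the $(\nu',\pi)$-chain, for every target $\pi$, if and only if $\nu\ll\nu'$ or $\mathrm{Supp}(\nu')=\partial D$.*

*(c) There is $c'>0$ with $\gamma(\nu',\pi)\ge c'\gamma(\nu,\pi)$ for every target $\pi$ if and only if $\nu\le L\nu'$ for some finite $L$.*

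*In (b) and (c) the conditions remain necessary if only $C^\infty$ densities on convex regions are considered.*

PROOF: (a) Assume the inclusion of supports. Suppose that a bounded family $\mathcal F$ is mixed uniformly by $\nu$ but not by $\nu'$. By Proposition 10 there are $\eta>0$, targets $\pi_n\in\mathcal F$ with densities $f_n$, and sets $E_n$ such that
$$\pi_n(E_n)\pi_n(E_n^c)\ge\eta,\qquad\mathcal E^{f_n}_{\nu'}(1_{E_n})\to0 .$$
Let $F_n=f_n1_{E_n}$ and $G_n=f_n-F_n$. With the convention $0/0=0$,
$$\mathcal E_\theta^{f_n}(1_{E_n})=\int_{\theta^\perp}\frac{F_n[\ell]\,G_n[\ell]}{F_n[\ell]+G_n[\ell]}\,d\ell .$$
Since the family is bounded, it follows that
$$K^{-1}I_\theta(F_n,G_n)\le\mathcal E^{f_n}_\theta(1_{E_n})\le K\,I_\theta(F_n,G_n)^{1/2}.$$
Along a subsequence, therefore, $I_\theta(F_n,G_n)\to0$ for $\nu'$-almost every $\theta$. By Proposition 9 this holds for every $\theta\in\mathrm{Supp}(\nu')$, and hence for $\nu$-almost every $\theta$. Dominated convergence gives $\mathcal E^{f_n}_\nu(1_{E_n})\to0$. This contradicts Proposition 10 for $\nu$.

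Conversely, let $\theta_0\in\mathrm{Supp}(\nu)\setminus\mathrm{Supp}(\nu')$. Let $\pi$ be uniform on two equal balls centered at $0$ and $\theta_0$, so small that no line with direction in $\mathrm{Supp}(\nu')$ meets both. The balls are $\nu$-communicating, so $\alpha_n(\nu,\pi)\to0$ by the theorem of Bélisle, Romeijn and Smith. But $\alpha_n(\nu',\pi)\ge1/4$ for all $n$.

(b) The case of full support is Proposition 5. If $\nu\ll\nu'$, let $\nu_L=\min(d\nu/d\nu',L)\,\nu'$. Then
$$L\,\mathcal E^f_{\nu'}(g)\ge\int\mathcal E^f_\theta(g)\,\nu_L(d\theta)\ge\big(\gamma(\nu,\pi)-1+\nu_L(\partial D)\big)V^f(g).$$
As $L\to\infty$, $\nu_L(\partial D)\to1$. So $\gamma(\nu,\pi)>0$ implies $\gamma(\nu',\pi)>0$.

Suppose that neither condition holds. Then $O=\partial D\setminus\mathrm{Supp}(\nu')$ is nonempty, and some symmetric Borel set $E$ has $\nu'(E)=0<\nu(E)$. Apply Theorem 1(a) to the profile $\Phi(\mu)=1-\|\mu-\nu(\cdot\mid E)\|$. Since $\Phi(\nu)>0$ and $\Phi(\nu')=\nu'(O)=0$, we obtain a target with $\gamma(\nu,\pi)>0=\gamma(\nu',\pi)$.

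(c) If $\nu\le L\nu'$ then $\mathcal E^f_\nu\le L\mathcal E^f_{\nu'}$, which proves sufficiency. For necessity, let $\varphi:\partial D\to[0,1]$ be continuous and even. Use Proposition 8 with one trap, $\kappa=1$, $t_1=1/2$, $\varphi_1=\varphi$ and $h_1=h$. Take $r_1$ so small that $\pi(A_1)\le1/2$, which is possible by (3). Then
$$c'c\,\lambda(\nu)^2\int\varphi\,d\nu\le c'\gamma(\nu,\pi)\le\gamma(\nu',\pi)\le\frac2\tau\Big(\int\varphi\,d\nu'+\frac{49}h\Big).$$
Let $h\to\infty$. We obtain $\int\varphi\,d\nu\le L\int\varphi\,d\nu'$ with $L$ independent of $\varphi$. Both measures are symmetric, so $\nu\le L\nu'$. ∎

## 5. Conclusion

Theorem 2 shows how far the support criterion of Bélisle, Romeijn and Smith extends. It extends from a single target to uniform warm start convergence over bounded families. It does not extend to geometric convergence, even for smooth bounded densities on convex regions.

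There are two implications for the design of samplers. First, a direction distribution is geometrically ergodic for every target exactly when it has full support, by Proposition 5 and Theorem 1 with $\Phi=0$. Second, without full support, replacing an atomless full dimensional direction distribution by any finite sample from it can destroy geometric ergodicity, however large the sample. This follows from Corollary 1(a).

Several questions remain open. Our examples use nonconstant densities, and we have not shown that uniform distributions on suitable regions can replace them. We do not claim that the power of $\lambda(\nu)$ in Theorem 1(a) is optimal. Finally, Proposition 9 is proved by compactness, so Theorem 2(a) gives no explicit relation between the two rates.
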